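# Adaptive Control with Minimal Limits on the Integral Action for Systems with Matched, Lipschitz Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model reference adaptive control of a single-input system with matched parametric uncertainty and a matched disturbance of magnitude at most $D$ and rate at most $L$. The disturbance is opposed by an added integral term whose magnitude and rate are limited. The state is measured without noise, the parameters lie in known compact sets, the input gain has known sign, and the reference input is bounded and Lipschitz. No excitation is assumed. With the conventional adaptation rule left unchanged, the tracking error can be driven to zero for every such disturbance and every initial state if and only if the two limits are at least $D$ and $L$. Thus no part of the limits has to be reserved for the parametric uncertainty. For smaller limits, a modified adaptation rule approaches the least ultimate error that can be guaranteed with ideal gains and a measured disturbance, evaluated at the largest admissible input gain. These results use a sliding-mode observer. A linear observer, combined with a dead zone, adds an error inversely proportional to its bandwidth.

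## 1. Introduction

Model reference adaptive control (MRAC) [1] achieves asymptotic tracking when the uncertainty consists of constant parameters. With parameter projection [2], it also keeps the state bounded under a bounded disturbance, but a tracking error remains. Raising the adaptation gain reduces this error. For example, the recent output-feedback design of [3] leaves a residual proportional to the inverse square root of the gain, and it is exact for disturbances with integrable derivative. Dynamic nonlinear damping gives an assignable residual without known bounds on the uncertainty [4]. These methods do not prescribe both the magnitude and the rate of the action taken against the disturbance.

Chen and Woolsey [5] impose both limits. Their disturbance observer-based adaptive control adds to MRAC a magnitude- and rate-limited integral term that follows a disturbance estimate. Their main theorem gives the tracking tolerance

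$$
\epsilon_{\rm r}=\frac{2}{\underline\lambda_Q}\Big(\frac{b_{e_{\dot{\hat d}}}}{k_\eta}+b_{e_d}\Big)\|\Lambda Pb\|,\qquad b_{e_d}\ge\beta_{\rm adp}.
$$

The theorem assumes that an accurate observer is available and that the integral term eventually stops saturating. Its proof also takes the rate limit to be inactive. As noted in [5], saturation may never cease. Moreover, $\beta_{\rm adp}$ is set by the sizes of the parameter set and the regressor, so the tolerance does not vanish even with a perfect observer.

Exact rejection by a continuous input is known in other architectures. The robust integral of the sign of the error (RISE) method has adaptive, saturated, and output-feedback versions [6–9], which require two bounded derivatives of the disturbance. Sliding-mode controllers can respect a magnitude limit [10] or produce a bounded Lipschitz input [11], provided the limited signal dominates the whole perturbation. Limits on the total input of an adaptive system, a different problem, are treated in [12, 13]. The work closest in aim to this paper is that of Barth et al. [14], where adaptation handles the structured uncertainty so that a super-twisting term need only dominate the remainder. That term is not rate limited, and the adaptation rule is designed around it.

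This paper keeps the control structure of [5] and redesigns the integral term. We assume known bounds on the parameters, on the input gain, and on the magnitudes and rates of the disturbance and the reference input. The bounds on the input gain and the rates are not hypotheses of the theorem in [5], although its example satisfies them. In return, neither observer accuracy nor freedom from saturation is assumed, and we obtain the following.

1. If the limits are at least the disturbance bounds, the tracking error tends to zero from every initial state under the conventional adaptation rule. Equality is allowed in both limits, however large the parameter set is.
2. If either limit is smaller, no limited term achieves this for all admissible disturbances. This holds for every plant and reference input in the class.
3. For arbitrary limits, a modified adaptation rule approaches the optimal tolerance of a controller that uses the ideal gains and measures the disturbance, evaluated at the largest admissible input gain.

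To our knowledge, neither the threshold nor the optimal tolerance has been established before.

Section 2 introduces the system and the controller. Section 3 constructs two observers, and Section 4 explains why an accurate observer is not sufficient. The rejection term is designed in Section 5 and analyzed in Section 6. Section 7 revisits the example of [5], Section 8 discusses inexact observers, and Section 9 concludes.

## 2. The system and the control framework

For $D,L>0$, let $\mathcal C(D,L)$ be the set of $L$-Lipschitz functions from $[0,\infty)$ to $[-D,D]$. Statements about derivatives of Lipschitz signals hold almost everywhere. Consider

$$
\dot x=Ax+b\Lambda\big(W^T\phi(x)+u+d\big),\tag{1}
$$

where $x\in\mathbb R^n$ is measured and $u,d$ are scalar. The vector $b\ne0$ and the locally Lipschitz function $\phi$ are known, and $A,W,\Lambda$ are unknown constants. The two nonlinearities of [5] are stacked in $\phi$. The reference model and tracking error are

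$$
\dot x_{\rm r}=A_{\rm r}x_{\rm r}+b\Lambda_{\rm r}r,\qquad e:=x-x_{\rm r},\tag{2}
$$

with $A_{\rm r}$ Hurwitz. The objective is

$$
\|e(t)\|\le\epsilon_{\rm r}\quad\text{for all sufficiently large }t.\tag{3}
$$

**Assumption 1.**

(a) There are $k_x^*,k_{\rm r}^*$ with $A_{\rm r}=A+b\Lambda k_x^{*T}$ and $\Lambda_{\rm r}=\Lambda k_{\rm r}^*$.

(b) The vector $\theta^*:=[k_x^*;k_{\rm r}^*;W]$ lies in a known compact convex set $\Omega\subset\mathbb R^N$, and $0<\underline\Lambda\le\Lambda\le\bar\Lambda$ with known bounds.

(c) The input $r$ is bounded and Lipschitz with known bounds, and $d\in\mathcal C(D,L)$ with known $D,L$.

A negative input gain is handled by changing the signs of $b,\Lambda,\Lambda_{\rm r}$. With $\omega:=[x;r;-\phi(x)]$, the error satisfies

$$
\dot e=A_{\rm r}e+by,\qquad y:=\Lambda(u+d-\theta^{*T}\omega).\tag{4}
$$

The control law is that of [5],

$$
u=\hat\theta^T\omega+u_{\rm drj},\qquad u_{\rm drj}\in\mathcal C(\bar u,\bar f),\tag{5}
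$$

where $\bar u$ and $\bar f$ are the prescribed magnitude and rate limits. The adaptation rule is

$$
\dot{\hat\theta}=\Gamma\,{\rm proj}(\hat\theta,-\omega s),\qquad \hat\theta(0)\in\Omega,\quad\Gamma\succ0,\tag{6}
$$

with a scalar error signal $s$ defined below. Let $\tilde\theta:=\hat\theta-\theta^*$. We require only the standard properties of the projection operator [1, 2]: it is continuous, it keeps $\hat\theta$ in $\Omega$, and on $\Omega$ it satisfies

$$
\tilde\theta^T\big({\rm proj}(\hat\theta,v)-v\big)\le0,\qquad\|{\rm proj}(\hat\theta,v)\|\le c_{\rm p}\|v\|\tag{7}
$$

for a constant $c_{\rm p}$.

Choose $P\succ0$ and $\alpha>0$ such that $Q:=-(A_{\rm r}^TP+PA_{\rm r})\succeq2\alpha P$. Write $\|v\|_P:=(v^TPv)^{1/2}$ and $\beta:=\|b\|_P$, and let $\underline\lambda_P$ be the least eigenvalue of $P$. We call (6) with $s=e^TPb$ the *conventional rule*.

Two auxiliary estimates will be confined by a standard device; see, e.g., [15]. Let $\Pi$ be the nearest-point map onto a compact convex set $\mathcal K$. The *clipped integrator* on $\mathcal K$ with input $v$ and output $\hat p$ is

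$$
\dot q=v-(q-\Pi q),\qquad\hat p=\Pi q.\tag{8}
$$

**Lemma 1.** *Let $p^*\in\mathcal K$ and $B:=\frac12\|q-p^*\|^2-\frac12\|q-\Pi q\|^2$. Then $B\ge0$, $\dot B\le(\hat p-p^*)^Tv$, and $\|\dot{\hat p}\|\le\|v\|$. If $v$ is bounded, so are $q$ and $B$.*

*Proof.* Nonnegativity follows from the definition of $\Pi$. The gradient of $B$ is $\Pi q-p^*$, and convexity gives $(\Pi q-p^*)^T(q-\Pi q)\ge0$. This proves the bound on $\dot B$.

For $0<h<1$, the point $q-h(q-\Pi q)$ has the same projection as $q$. Since $\Pi$ is nonexpansive, $\|\hat p(t+h)-\hat p(t)\|\le h\|v(t)\|+o(h)$ for almost every $t$. The last claim follows from $\dot q=-q+\hat p+v$. ∎

Section 5 constructs a *limited disturbance estimate* $\delta\in\mathcal C(D,L)$. Its uncancelled part is $w:=u_{\rm drj}+\delta$. Following the treatment of input saturation in [12], we predict the error caused by $w$ and subtract it:

$$
\dot e_{\rm p}=A_{\rm r}e_{\rm p}+b\hat\Lambda w,\quad e_{\rm p}(0)=0,\qquad e_{\rm a}:=e-e_{\rm p}.\tag{9}
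$$

We also allow a dead zone [16] of radius $\rho\ge0$:

$$
\xi:=\max\{\|e_{\rm a}\|_P-\rho,\,0\},\qquad s:=\xi\,\frac{e_{\rm a}^TPb}{\|e_{\rm a}\|_P},\tag{10}
$$

with $s=0$ at $e_{\rm a}=0$. Thus $|s|\le\beta\xi$. The estimate $\hat\Lambda$ is the output of a clipped integrator on $[\underline\Lambda,\bar\Lambda]$ with input $ws$.

If $u_{\rm drj}=-\delta$ and $\rho=0$, then $e_{\rm p}\equiv0$ and (6) is exactly the conventional rule.

**Lemma 2.** *Suppose $u_{\rm drj}$ and $\delta$ obey their magnitude and rate limits. On the interval of existence, $x,e_{\rm p},e_{\rm a},\omega,u,y$ are bounded and Lipschitz. Moreover, a constant $M>0$ can be computed from the known data such that every solution on $[0,\infty)$ eventually satisfies $|\dot y|\le M$ and $\|\dot\omega\|\le M$. This constant depends neither on the initial state nor on how $u_{\rm drj}$ and $\delta$ are generated.*

*Proof.* By (4), (5), and (9),

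$$
\dot e_{\rm a}=A_{\rm r}e_{\rm a}+b\big[\Lambda(\tilde\theta^T\omega+d-\delta)-(\hat\Lambda-\Lambda)w\big].
$$

The function $V_1:=\xi^2/(2\Lambda)+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta$ is continuously differentiable in $(e_{\rm a},\tilde\theta)$. Using (7) and $\xi\|e_{\rm a}\|_P=\xi(\xi+\rho)$, we obtain

$$
\dot V_1\le-\frac\alpha\Lambda\xi(\xi+\rho)+s(d-\delta)-\frac{\hat\Lambda-\Lambda}{\Lambda}ws.\tag{11}
$$

Let $b_d:=2D+(\bar u+D)\bar\Lambda/\underline\Lambda$, and let $b_\theta$ be the maximum of $\frac12(\theta-\theta')^T\Gamma^{-1}(\theta-\theta')$ over $\theta,\theta'\in\Omega$. Then

$$
\dot V_1\le-\frac\alpha\Lambda\xi^2+\beta b_d\xi\le-\alpha(V_1-b_\theta)+\frac{\bar\Lambda\beta^2b_d^2}{2\alpha}.
$$

Hence $e_{\rm a}$ is bounded and has a known ultimate bound. So do $x_{\rm r}$ and $e_{\rm p}$, which are states of stable linear systems with inputs of known size.

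The same conclusion now follows in turn for $x,\omega,u,y$, for $\dot x,\dot e_{\rm p},\dot e_{\rm a},\dot{\hat\theta}$, and, because $\phi$ is locally Lipschitz, for $\dot\omega$. Finally it follows for $\dot u$ and for

$$
\dot y=\Lambda\big(\dot{\hat\theta}^T\omega+\tilde\theta^T\dot\omega+\dot u_{\rm drj}+\dot d\big).
$$

Take $M$ larger than the ultimate bounds of $|\dot y|$ and $\|\dot\omega\|$. ∎

The argument for boundedness of $x$ uses only boundedness of $d$. The robustness guarantee of MRAC therefore survives if $D$ or $L$ has been underestimated.

## 3. The lumped disturbance observer

The signal $by$ differs from the lumped disturbance of [5] by a known signal. By (4),

$$
d=p^{*T}[y;\omega]-u,\qquad p^*:=[1/\Lambda;\theta^*]\in\mathcal K:=[1/\bar\Lambda,1/\underline\Lambda]\times\Omega.\tag{12}
$$

The observer supplies a substitute $\psi$ for $[y;\omega]$, its derivative $\dot\psi$, and a substitute $u_{\rm o}$ for $u$. We say that it has *accuracy* $\epsilon_d$ if, along every solution on $[0,\infty)$, the signals $\psi,u_{\rm o}$ are bounded and Lipschitz and there is $d^\circ\in\mathcal C(D,L)$ with

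$$
|d-d^\circ|\le\epsilon_d,\qquad \nu:=p^{*T}\psi-u_{\rm o}-d^\circ\in\mathcal L_1.\tag{13}
$$

Let $b^+:=b^T/(b^Tb)$, and let ${\rm Sgn}$ be the set-valued sign, with ${\rm Sgn}(0)=[-1,1]$. The *sliding-mode observer*, based on Levant's differentiator [17], is

$$
\begin{aligned}
\dot\chi&=b^+A_{\rm r}e+\hat y+4\sqrt{M|\sigma|}\,{\rm sgn}\,\sigma,\qquad\sigma:=b^+e-\chi,\\
\dot{\hat y}&\in2M\,{\rm Sgn}(\sigma),\qquad\dot{\hat\omega}_i\in2M\,{\rm Sgn}(\omega_i-\hat\omega_i),\\
\psi&=[\hat y;\hat\omega],\qquad u_{\rm o}=u.
\end{aligned}\tag{14}
$$

Here $\dot\psi$ is the vector of relay outputs.

For the *linear observer*, let $F$ be the filter with impulse response $\ell\exp(-\ell t)$, $\ell>0$, started from rest, and set

$$
\psi=F^2[y;\omega],\qquad u_{\rm o}=F^2[u].\tag{15}
$$

No differentiation is needed. Indeed, $F[y]=\ell(b^+e-\chi)$ when $\dot\chi=b^+A_{\rm r}e+\ell(b^+e-\chi)$ and $\chi(0)=b^+e(0)$. Also, $\dot\psi=\ell(F[y;\omega]-\psi)$.

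**Lemma 3.** *Under the hypotheses of Lemma 2, the states of both observers are bounded on the interval of existence. Observer (14) has accuracy $\epsilon_d=0$, and observer (15) has accuracy $\epsilon_d=2L/\ell$.*

*Proof.* We use the following result of [17]. If $k_2>M$, $k_1>0$, and $k_1^2\ge4M(k_2+M)/(k_2-M)$, then every solution of

$$
\dot\sigma_1=\sigma_2-k_1|\sigma_1|^{1/2}{\rm sgn}\,\sigma_1,\qquad\dot\sigma_2\in-k_2{\rm Sgn}(\sigma_1)+[-M,M]
$$

reaches the origin in finite time and stays there.

In (14), $\psi$ is Lipschitz by construction and $\frac{d}{dt}|\sigma|\le|y-\hat y|$, so the states are bounded on finite intervals. Once the eventual bounds of Lemma 2 hold, the quoted result applies to $(\sigma,y-\hat y)$ with $k_1=4\sqrt M$ and $k_2=2M$. Each nonzero $|\omega_i-\hat\omega_i|$ then decreases at rate at least $M$. Hence $\sigma=0$ and $\psi=[y;\omega]$ after a finite time. By (12), (13) holds with $d^\circ=d$.

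In (15), boundedness and the Lipschitz property follow from Lemma 2, and $p^{*T}\psi-u_{\rm o}=F^2[d]$. The kernel $f(\tau)=\ell^2\tau\exp(-\ell\tau)$ of $F^2$ is a probability density with mean $2/\ell$. Therefore

$$
d^\circ(t):=\int_0^\infty f(\tau)\,d(\max\{t-\tau,0\})\,d\tau
$$

belongs to $\mathcal C(D,L)$ and satisfies $|d-d^\circ|\le2L/\ell$. Finally, $|\nu(t)|\le D\int_t^\infty f$, which is integrable. ∎

We now fix the dead zone and name the associated error:

$$
\rho:=\frac{\bar\Lambda\beta\epsilon_d}{\alpha},\qquad\epsilon_{\rm o}:=\frac{\rho}{\sqrt{\underline\lambda_P}}.\tag{16}
$$

Both are zero for the sliding-mode observer. Neither depends on $\Omega$ or $\Gamma$.

## 4. An ambiguity in the disturbance estimate

An estimate $\hat p$ of $p^*$, with error $\tilde p:=\hat p-p^*$, gives

$$
\hat d:=\hat p^T\psi-u_{\rm o},\qquad e_d:=\hat d-d^\circ=\tilde p^T\psi+\nu.\tag{17}
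$$

Even an exact observer leaves the term $\tilde p^T\psi$, which cannot be expected to vanish without excitation. In [5], the estimate is formed from the controller's own parameters, and the corresponding term produces $\beta_{\rm adp}$. This term may be larger and faster than $d$, so a limiter sized for $d$ may be unable to follow $\hat d$.

We therefore keep $\hat p$ separate from $\hat\theta$ and adjust it until the limiter can follow $\hat d$, without requiring $\hat p\to p^*$. Seeking a model that is merely consistent with the data is an established idea; see, e.g., [18]. Two difficulties are specific to the present setting. The limiter has no speed advantage over the disturbance, and the changes in $\hat p$ disturb both the limiter and the MRAC loop.

## 5. Design of the limited integral action

Let ${\rm sat}_D$ denote saturation at $\pm D$. The limited estimate is defined by

$$
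\dot\delta\in L\,{\rm Sgn}\big({\rm sat}_D(\hat d)-\delta\big),\qquad|\delta(0)|\le D.\tag{18}
$$

The right side points inward whenever $|\delta|>D$, so $\delta\in\mathcal C(D,L)$ without any reset. Define

$$
\eta:=\hat d-\delta,\qquad z:=\hat d-{\rm sat}_D(\hat d),\qquad m:=\frac2L\big(D\eta-\delta|\eta|\big).\tag{19}
$$

Then $|z|\le|\eta|$ and $|m|\le4D|\eta|/L$.

The next lemma removes the need for a speed advantage. Its storage function weights $\eta^2$ by the distance that $\delta$ can still travel toward $\hat d$. That distance decreases even when $|\eta|$ does not.

**Lemma 4.** *Let $\hat d$ be locally absolutely continuous, let $d^\circ\in\mathcal C(D,L)$, and put $e_d=\hat d-d^\circ$. Along every solution of (18), the function $U:=(D\eta^2-\delta\eta|\eta|)/L$ is nonnegative and satisfies*

$$
\dot U\le-\eta^2+m\dot e_d+ze_d.\tag{20}
$$

*Proof.* Since $|\delta|\le D$, we have $U\ge0$. Since $|d^\circ|\le D$, we have $ze_d\ge z^2$. At almost every $t>0$,

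$$
\dot U=m(\dot e_d+\dot d^\circ-\dot\delta)-\frac{\eta|\eta|}{L}\dot\delta .
$$

If $m\ne0$, then $\eta\ne0$ and $\delta\ne D\,{\rm sgn}\,\eta$. In this case $m$, $\eta$, and ${\rm sat}_D(\hat d)-\delta$ have the same sign, so $\dot\delta=L\,{\rm sgn}\,\eta$. Hence $m(\dot d^\circ-\dot\delta)\le0$ and $\dot U\le m\dot e_d-\eta^2$.

If $\eta=0$, both sides of (20) vanish.

If $m=0$ and $\eta\ne0$, then $\delta=D\,{\rm sgn}\,\eta$. This is an extremum of $\delta$, so $\dot\delta=0$ and $\dot U=0$. Also $z=\eta$, so the right side of (20) is nonnegative. ∎

Let $\hat p$ be the output of a clipped integrator on the set $\mathcal K$ in (12), with input $\gamma g$, where

$$
\begin{aligned}
g&:=(s-k_\eta z)\psi-k_\eta m\dot\psi,& k_\eta&\ge\bar\Lambda\beta^2/\alpha,\\
\dot\gamma&=-\gamma^3(\xi^2+\eta^2),&\gamma(0)&>0.
\end{aligned}\tag{21}
$$

The terms in $z$ and $m$ are dictated by (20), and the term in $s$ by (11). The gain $\gamma$ is a continuous-time version of the adaptive step sizes used in online learning [19].

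It remains to specify $u_{\rm drj}$. The basic choice is

$$
u_{\rm drj}=-\kappa\delta,\qquad\kappa:=\min\Big\{1,\frac{\bar u}{D},\frac{\bar f}{L}\Big\}.\tag{22}
$$

More generally, a *strategy* is a map $S:\mathcal C(D,L)\to\mathcal C(\bar u,\bar f)$ such that $S[d](t)$ depends only on the restriction of $d$ to $[0,t]$. Given a strategy and a delay $h>0$, one may use

$$
u_{\rm drj}(t)=S[\delta](\max\{t-h,0\}).\tag{23}
$$

Both choices obey the limits in (5) at all times. The delay guarantees existence of solutions without any regularity assumption on $S$.

## 6. Performance analysis

Solutions are absolutely continuous solutions of the closed-loop differential inclusion. Uniqueness is not needed, because every statement holds for every solution. Write

$$
G[v](t):=\int_0^t\exp\big(A_{\rm r}(t-\tau)\big)\,b\,v(\tau)\,d\tau .
$$

The first result shows that the uncertain system eventually behaves like a known linear system driven by the known signal $w$, up to the error $\epsilon_{\rm o}$.

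**Lemma 5.** *Under Assumption 1, consider the controller of Sections 2–5, with either observer and with (22) or (23). For every initial plant state, solutions exist, extend to $[0,\infty)$, and are bounded. The signals $\xi,\eta$ are square integrable and tend to zero, $\gamma$ has a positive limit, $\dot{\hat\theta}\to0$, and*

$$
\limsup_{t\to\infty}\big\|e-\hat\Lambda\,G[w]\big\|\le\epsilon_{\rm o}.\tag{24}
$$

*Proof.* **Existence and boundedness.** With (22), the closed-loop vector field is affine in the relay outputs and has continuous coefficients. The inclusion is thus upper semicontinuous with nonempty compact convex values. Its solutions exist and continue as long as they remain bounded [20, §7]. With (23), the same argument applies on successive intervals of length $h$, on each of which $u_{\rm drj}$ is an already determined Lipschitz function.

Lemmas 2 and 3 bound the plant and observer signals. Since $\hat p\in\mathcal K$, the signals $\hat d,\eta,z,m,g$ are bounded. Also $0<\gamma\le\gamma(0)$. Lemma 1 then bounds both clipped integrators and $\dot{\hat p}$. Solutions therefore extend to $[0,\infty)$, and $\xi,\eta,m,\nu$ are bounded and Lipschitz. Below, $C$ denotes constants that may depend on the solution but not on time.

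**Dissipation.** Let $B_\Lambda$ and $B_p$ be the functions of Lemma 1 for $\hat\Lambda$ and $\hat p$. Put

$$
a:=\alpha/\Lambda,\qquad V:=V_1+B_\Lambda/\Lambda+k_\eta U\ge0 .
$$

By (11), Lemma 1, and (20),

$$
\dot V\le-a\xi^2-a\rho\xi+s(d-\delta)+k_\eta(-\eta^2+m\dot e_d+ze_d).
$$

Now $d-\delta=(d-d^\circ)+\eta-e_d$. The choices (16) and (21) give

$$
s(d-d^\circ)\le\beta\epsilon_d\xi\le a\rho\xi,\qquad s\eta\le\frac a2\xi^2+\frac{k_\eta}2\eta^2 .
$$

Substitute $e_d=\tilde p^T\psi+\nu$ and $\dot e_d=\tilde p^T\dot\psi+\dot{\hat p}^T\psi+\dot\nu$. The terms containing $\tilde p$ sum to $-\tilde p^Tg$, so

$$
\dot V+\frac a2\xi^2+\frac{k_\eta}2\eta^2\le-\tilde p^Tg+k_\eta m\,\dot{\hat p}^T\psi+\big[(k_\eta z-s)\nu+k_\eta m\dot\nu\big].\tag{25}
$$

**Integration.** Let $J(T):=\int_0^T(\xi^2+\eta^2)\,dt$. By (21),

$$
\frac1{\gamma}=\sqrt{\gamma(0)^{-2}+2J},\qquad\frac d{dt}\frac1\gamma=\gamma\dot J .
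$$

We bound the three terms on the right of (25). First, Lemma 1 gives $-\tilde p^Tg\le-\dot B_p/\gamma$. Since $B_p$ is bounded and nonnegative and $1/\gamma$ is nondecreasing,

$$
-\int_0^T\tilde p^Tg\,dt\le\frac{B_p(0)}{\gamma(0)}+\int_0^TB_p\,\frac{d}{dt}\Big(\frac1\gamma\Big)dt\le\frac{\sup B_p}{\gamma(T)} .
$$

Second, $\|\dot{\hat p}\|\le\gamma\|g\|\le C\gamma(\xi+|\eta|)$ and $|m|\le C|\eta|$. Thus

$$
\int_0^Tk_\eta\big|m\,\dot{\hat p}^T\psi\big|\,dt\le C\int_0^T\gamma\dot J\,dt\le\frac C{\gamma(T)} .
$$

Third, $\int_0^Tm\dot\nu\,dt=[m\nu]_0^T-\int_0^T\dot m\nu\,dt$, and $\dot m$ is bounded. The integral of the bracket in (25) is therefore at most $C+C\int_0^T|\nu|\,dt$. Altogether,

$$
\int_0^T\Big(\frac a2\xi^2+\frac{k_\eta}2\eta^2\Big)dt\le C+C\sqrt{J(T)}+C\int_0^T|\nu|\,dt.\tag{26}
$$

**Convergence.** The left side of (26) is at least $\frac12\min\{a,k_\eta\}J(T)$, and $\nu\in\mathcal L_1$. Hence $J$ is bounded and $\gamma$ has a positive limit. Barbalat's lemma gives $\xi,\eta\to0$. It follows that $s\to0$, $\dot{\hat\theta}\to0$, $\dot{\hat\Lambda}\to0$, and $\limsup\|e_{\rm a}\|\le\epsilon_{\rm o}$.

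Finally, $\zeta:=e_{\rm p}-\hat\Lambda G[w]$ satisfies $\dot\zeta=A_{\rm r}\zeta-\dot{\hat\Lambda}G[w]$. Since $G[w]$ is bounded, $\zeta\to0$. This proves (24). ∎

To state the main result, define

$$
\begin{aligned}
H&:=\sup_{d\in\mathcal C(D,L)}\limsup_{t\to\infty}\|G[d](t)\|,\\
E^*&:=\inf_S\ \sup_{d\in\mathcal C(D,L)}\limsup_{t\to\infty}\big\|G\big[S[d]+d\big](t)\big\|,
\end{aligned}
$$

where the infimum is over all strategies. These numbers depend only on $A_{\rm r},b,D,L,\bar u,\bar f$, and $H\le D\int_0^\infty\|\exp(A_{\rm r}t)b\|\,dt$.

If $\hat\theta\equiv\theta^*$, then $e-\Lambda G[u_{\rm drj}+d]\to0$. Thus $\Lambda E^*$ is the infimum of the tolerances that a causal limited term can guarantee when the gains are ideal and $d$ is measured.

**Theorem 1.** *Let Assumption 1 hold and use the controller of Sections 2–5. For every initial plant state, all signals are bounded, $u_{\rm drj}\in\mathcal C(\bar u,\bar f)$, and the following statements hold.*

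*(i) Suppose $\bar u\ge D$ and $\bar f\ge L$, and use (14) and (22). Then (6) is the conventional rule, $e\in\mathcal L_2$, and*

$$
e\to0,\qquad u-(\theta^{*T}\omega-d)\to0 .
$$

*In particular, (3) holds for every $\epsilon_{\rm r}>0$.*

*(ii) For arbitrary limits and either observer, the choice (22) gives*

$$
\limsup_{t\to\infty}\|e\|\le(1-\kappa)\bar\Lambda H+\epsilon_{\rm o}.
$$

*(iii) For arbitrary limits, either observer, and every $\varepsilon>0$, there are $S$ and $h$, independent of $\Omega$ and of the unknown parameters, such that (23) gives*

$$
\limsup_{t\to\infty}\|e\|\le\bar\Lambda E^*+\epsilon_{\rm o}+\varepsilon .
$$

*Here $\epsilon_{\rm o}=0$ for observer (14), and $\epsilon_{\rm o}=2\bar\Lambda\beta L/(\alpha\ell\sqrt{\underline\lambda_P})$ for observer (15).*

*Proof.* Boundedness is part of Lemma 5, and the limits hold by construction.

(i) Here $\kappa=1$, $w\equiv0$, and $\rho=0$. Hence $s=e^TPb$ and $\xi=\|e\|_P$, so Lemma 5 gives $e\in\mathcal L_2$ and $e\to0$. By Lemma 2, $\dot e=A_{\rm r}e+by$ is Lipschitz. Barbalat's lemma gives $\dot e\to0$, and therefore $y\to0$. By (4), this is the claim about $u$.

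(ii) Here $w=(1-\kappa)\delta$ with $\delta\in\mathcal C(D,L)$. Apply (24) and $0<\hat\Lambda\le\bar\Lambda$.

(iii) Choose $S$ within $\varepsilon/(2\bar\Lambda)$ of the infimum defining $E^*$. We have $\delta\in\mathcal C(D,L)$ and $|u_{\rm drj}-S[\delta]|\le\bar fh$, so

$$
\limsup_{t\to\infty}\|G[w]\|\le E^*+\frac{\varepsilon}{2\bar\Lambda}+\bar fh\int_0^\infty\|\exp(A_{\rm r}t)b\|\,dt .
$$

Choose $h$ so that the last term is at most $\varepsilon/(2\bar\Lambda)$, and apply (24). ∎

The constant $\bar\Lambda E^*$ is optimal among guarantees that do not depend on $\Omega$, for causal controllers of the form (5) with $\hat\theta\in\Omega$. To see this, take $\Omega=\{\theta^*\}$ and $\Lambda=\bar\Lambda$.

Part (iii) reduces the design to a problem without unknown parameters, but it does not compute $S$. When $\bar u/D=\bar f/L\le1$, the explicit law (22) already attains this constant. Every $v\in\mathcal C(\bar u,\bar f)$ then has $v/\kappa\in\mathcal C(D,L)$, so

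$$
\limsup\|G[v+d]\|\ge\limsup\|G[d]\|-\kappa H .
$$

Together with the strategy $S[d]=-\kappa d$, this gives $E^*=(1-\kappa)H$.

The next theorem shows that the limits in part (i) are necessary for every plant, reference input, and set $\Omega$. It allows $u_{\rm drj}$ to anticipate $d$, and it allows a parameter error to help cancel $d$.

**Theorem 2.** *Fix $D,L,K>0$ and a plant, set $\Omega$, and reference trajectory as in Assumption 1. There is $c_0>0$, independent of $\bar u$ and $\bar f$, with the following property. If $\kappa<1$, then some $d\in\mathcal C(D,L)$ forces*

$$
\limsup_{t\to\infty}\|e\|\ge c_0(1-\kappa)
$$

*along every solution of (1) and (5) on $[0,\infty)$, for every $u_{\rm drj}\in\mathcal C(\bar u,\bar f)$ and every locally absolutely continuous $\hat\theta:[0,\infty)\to\Omega$ such that*

$$
\limsup_{t\to\infty}\|\dot{\hat\theta}\|\le K\limsup_{t\to\infty}\big(\|\omega\|\,\|e\|\big).\tag{27}
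$$

*Proof.* Let $\omega_{\rm r}:=[x_{\rm r};r;-\phi(x_{\rm r})]$, $\tau:=2D/L$, and $t_j:=4j\tau$ for $j\ge0$. If $\kappa=\bar u/D$, set

$$
I_j^-=[t_j,t_j+\tau],\qquad I_j^+=[t_j+2\tau,t_j+3\tau].
$$

Otherwise $\kappa=\bar f/L$, and we let $I_j^-$ and $I_j^+$ be the first and second halves of $[t_j+\tau,t_j+2\tau]$. For a signal $v$, let $\Delta_jv$ be its mean over $I_j^+$ minus its mean over $I_j^-$.

Divide the indices into consecutive blocks of size $N+1$. Within each block the vectors $\Delta_j\omega_{\rm r}\in\mathbb R^N$ are linearly dependent. Choose coefficients $c_j$ such that, on each block,

$$
\sum_jc_j\Delta_j\omega_{\rm r}=0,\qquad\sum_j|c_j|=1 .
$$

Let $\varsigma_j\in\{-1,1\}$ satisfy $c_j=\varsigma_j|c_j|$. Write $\Phi_iv:=\sum_jc_j\Delta_jv$, where the sum is over block $i$.

Define $d=-\varsigma_jD$ on $[t_j,t_j+\tau]$ and $d=\varsigma_jD$ on $[t_j+2\tau,t_j+3\tau]$, and interpolate linearly elsewhere. Then $d\in\mathcal C(D,L)$. In the first case, $\Delta_jd=2\varsigma_jD$ and $|\Delta_ju_{\rm drj}|\le2\bar u=2\kappa D$. In the second, $\Delta_jd=\varsigma_jD$ and $|\Delta_ju_{\rm drj}|\le\bar f\tau/2=\kappa D$. In both cases,

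$$
\Phi_i(u_{\rm drj}+d)\ge(1-\kappa)D\quad\text{for every }i.\tag{28}
$$

Let $\epsilon:=\limsup\|e\|$. We will take $c_0\le1$, so we may assume $\epsilon<1$. In the rest of the proof, $C$ depends only on the data fixed in the statement. Eventually $x$ is within distance one of the bounded reference trajectory. Local Lipschitz continuity of $\phi$ and (27) give

$$
\limsup\|\omega-\omega_{\rm r}\|\le C\epsilon,\qquad\limsup\|\dot{\hat\theta}\|\le C\epsilon .
$$

Let $T_i$ be the time at which block $i$ begins. All blocks have the same duration, so the supremum of $|\tilde\theta^T\omega-\tilde\theta(T_i)^T\omega_{\rm r}|$ over block $i$ has upper limit at most $C\epsilon$. Since $\Phi_i\omega_{\rm r}=0$, we obtain $\limsup_i|\Phi_i(\tilde\theta^T\omega)|\le C\epsilon$.

Integrating $y=b^+(\dot e-A_{\rm r}e)$ over the intervals $I_j^\pm$ gives $\limsup_i|\Phi_iy|\le C\epsilon$. Because $u_{\rm drj}+d=y/\Lambda-\tilde\theta^T\omega$, inequality (28) yields $(1-\kappa)D\le C\epsilon$. Take $c_0=\min\{1,D/C\}$. ∎

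The conventional rule satisfies (27) with $K=c_{\rm p}\|\Gamma\|\|Pb\|$. The two theorems therefore give the following criterion.

**Corollary 1.** *Under Assumption 1 and the conventional rule, a causal term $u_{\rm drj}\in\mathcal C(\bar u,\bar f)$ can achieve $e\to0$ for every $d\in\mathcal C(D,L)$ and every initial plant state if and only if $\bar u\ge D$ and $\bar f\ge L$.*

The modified rule also satisfies (27), since $\dot{\hat\theta}\to0$. Hence, among adaptation rules satisfying (27), the best worst-case ultimate error has exact order $1-\kappa$.

## 7. Example: A mass-spring-damper system with a cubic spring

The example of [5] is

$$
\dot x_1=x_2,\qquad\dot x_2=-a_1x_1-a_2x_1^3-a_3x_2+\Lambda(u+d),
$$

with $a_i\in[-0.5,1.5]$, $\Lambda\in[1,1.4]$, and $d=5\sin(t/2)$. The design data are

$$
A_{\rm r}=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad b=\begin{bmatrix}0\\1\end{bmatrix},\quad P=\begin{bmatrix}1.5&0.5\\0.5&1\end{bmatrix},\quad\Lambda_{\rm r}=1 .
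$$

The input $r=\cos t$ generates the reference $x_{\rm r}=[\sin t;\cos t]$. Assumption 1 holds with $\phi=x_1^3$, $\theta^*=\Lambda^{-1}[a_1-1;\,a_3-1;\,1;\,-a_2]$, $D=5$, and $L=2.5$. Here $Q=I$, $\beta=1$, and $P$ has eigenvalues $(5\pm\sqrt5)/4$. We may take $\alpha=1/4$ and $k_\eta=6$.

The design in [5] uses $\bar u=10$ and $\bar f=5$. At the value $\Lambda=1.2$ simulated there, its conditional tolerance is at least $2.68\,\beta_{\rm adp}$.

Theorem 1(i) gives $e\to0$ with $\bar u=5$ and $\bar f=2.5$, for all admissible coefficients and all $d\in\mathcal C(5,2.5)$. By Corollary 1, neither limit can be lowered for this class of disturbances. With the same limits, the linear observer and the dead zone $\rho=28/\ell$ give (3) with $\epsilon_{\rm r}=34/\ell$.

## 8. Remarks on the role of observer accuracy

The conventional rule can be retained with an inexact observer if a mean-square bound suffices. Let $\kappa=1$, use (22), and set $\rho=0$. Boundedness follows as before, so $J(T)=O(T)$.

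With the linear observer, the term $s(d-d^\circ)$ is no longer absorbed by a dead zone. It adds $\beta\epsilon_d\int_0^T\xi\,dt$ to the right side of (26). Dividing by $T$ and applying the Cauchy–Schwarz inequality gives

$$
\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|e\|_P^2\,dt\Big)^{1/2}\le\frac{4\Lambda\beta L}{\alpha\ell}.
$$

Alternatively, replace $\hat y$ in (14) by the output of any observer for which $\hat y$ is bounded and Lipschitz, $\dot{\hat y}$ is available, and $\limsup|\hat y-y|\le\epsilon_y$. The last condition is the kind of accuracy assumed in [5]. With $d^\circ=d$, we have $\limsup|\nu|\le\epsilon_y/\Lambda$. The derivation of (26) did not use integrability of $\nu$. Thus, along every solution on $[0,\infty)$,

$$
\limsup_{T\to\infty}\frac1T\int_0^T\|e\|_P^2\,dt\le C\epsilon_y ,
$$

where $C$ depends on the signal bounds, including the bound on $\dot{\hat y}$. Neither estimate contains an additive term corresponding to $\beta_{\rm adp}$.

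## 9. Conclusions

Under Assumption 1, limited integral action can give conventional MRAC global asymptotic tracking exactly when its limits cover the magnitude and rate bounds of the disturbance. The parametric uncertainty requires no additional margin. Below this threshold, a modified adaptation rule approaches the optimal tolerance for ideal gains and a measured disturbance at the largest admissible input gain.

As in [5], the limits apply to the rejection term rather than to the total input. The analysis assumes noise-free state measurements and does not provide a convergence rate.
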